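# Beyond Orthogonal Data: The Phases of Large-Step Gradient Descent in Quadratic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Balasubramanian, Ghosal and Agrawalla identified five phases of constant step-size gradient descent in quadratic regression. Their analysis requires exactly orthogonal data, which reduces training to a scalar cubic map. We analyze the interacting cubic maps produced by correlated data in generalized phase retrieval. If a label-weighted coherence of the data is at most 1/8, gradient descent reaches a global minimizer from almost every point of a large explicit region if and only if the step-size is at most two divided by the sharpness of the minimizers. The constant 1/8 cannot be replaced by 1/4. On an explicit range of larger step-sizes, almost every trajectory in the region converges to a period-2 orbit, however many directions are unstable. We also show that all five phases persist under a coherence bound independent of the sample size and the dimension. Finally, we disprove the conjectured description of the onset of chaos for the scalar map.

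## 1 Introduction

Gradient descent, $w^{t+1}=w^t-\eta\nabla\ell(w^t)$, is often run with step-sizes for which the loss does not decrease monotonically (Lewkowycz et al., 2020; Cohen et al., 2021). Linearization shows that a minimizer is unstable once $\eta$ exceeds two divided by its *sharpness*, the largest eigenvalue of the Hessian. It does not show whether distant initializations converge below that threshold, or where they go above it.

Chen et al. (2023) gave a global analysis for quadratic regression with orthogonal data. Each rescaled residual then follows the map
$$f_a(z)=z\big((z+a)(z-2)+1\big),$$
where $a$ is proportional to $\eta$. Their main theorem separates monotonic, catapult, periodic, chaotic and divergent phases at $a=2\sqrt2-2$, $1$, $a_*$ and $2$. They observed similar phases for non-orthogonal data in simulations and left the theory open. In that case the residuals interact, so one-dimensional arguments no longer suffice, and the loss is not a Lyapunov function.

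> **Contribution 1.** For data of coherence $\mu\le1/8$, we find the exact step-size at which global convergence stops, including the behavior at the endpoint. Beyond it, we prove global convergence to period-2 orbits on an explicit range. The coherence bound is optimal up to a factor of two (Theorem 2.1 and Corollary 1).

> **Contribution 2.** We establish all five phases for weakly correlated data, uniformly in the number of samples (Theorem 2.2). For the scalar map, we show that period 3 never disappears once it has appeared, and that the description of $a_*$ conjectured by Chen et al. is false (Lemma 3).

### 1.1 Related works

**Specific models.** The closest work is Chen et al. (2023). Chen and Bruna (2023) proved convergence to a period-2 orbit for the scalar quartic loss when $1<a<3/\sqrt2-1$. Hofmann (2026) gives a detailed account of the scalar map, including the stability range $1<a<\sqrt5-1$ of that orbit, and embeds the map in factored models. Liang and Montúfar (2025) and Moon (2026) study large steps in scalar and rank-one factorization. We know of no earlier global phase theorem for phase retrieval with non-orthogonal samples.

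**General results.** Litman (2026) introduced the *edge coupling*, a function of two consecutive iterates whose critical points are the fixed points and period-2 orbits. He used it to study curvature along trajectories and the local branching of such orbits; see also Gan (2026) for a bifurcation analysis. Our Lyapunov function is a multiple of the edge coupling plus a correction that makes it monotone. Two-step energies are classical for symmetric neural networks (Marcus and Westervelt, 1989), and our use of quadratic inequalities is in the spirit of Lessard et al. (2016). We also use the standard arguments for avoiding unstable fixed points (Lee et al., 2016) and for deducing convergence from the Łojasiewicz inequality (Absil et al., 2005).

**Dynamical systems.** The odd cubic family is classical (Rogers and Whitley, 1983), and Zhang (2012) computes onset parameters for its cycles. Our treatment of the chaotic phase follows the covering method of Zgliczyński (1999). The metric used in the divergent phase is suggested by Bernstein's inequality for polynomials.

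## 2 Analyzing a system of interacting cubic maps

**Notations and definitions.** Put
$$\phi(x)=\tfrac14(x^2-1)^2,\qquad g(x)=\phi'(x)=x^3-x,\qquad T_a(x)=x-ag(x),\qquad z_a(x)=a(x^2-1).$$
Then $T_a(x)=x(1-z_a(x))$ and $z_a\circ T_a=f_a\circ z_a$. Scalar functions act on vectors coordinatewise. A *$k$-cycle* is an orbit of least period $k$. A sequence *converges to a 2-cycle* if its even and odd terms converge to the two points of that cycle.

**Definition 1.** An $n\times n$ matrix $A$ is *admissible* if $(\pi_iA_{ij})$ is symmetric and positive definite for some weights $\pi_i>0$. We write
$$a_i=A_{ii},\qquad \bar a=\max_ia_i,\qquad \lambda=\lambda_{\max}(A),\qquad \mu=\max_i\frac1{a_i}\sum_{j\ne i}|A_{ij}|,$$
and call $\mu$ the *coherence*. Note that $\bar a\le\lambda\le(1+\mu)\bar a$.

**Definition 2.** A continuous self-map $F$ of a compact set is *Li–Yorke chaotic* if it has a $k$-cycle for every $k\ge1$ and an uncountable scrambled set containing no asymptotically periodic point. A set is *scrambled* if any two distinct points $p,q$ in it satisfy
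$$\liminf_t\|F^tp-F^tq\|=0<\limsup_t\|F^tp-F^tq\|.$$

**Bifurcation analysis.** For admissible $A$, we study the dynamics and loss
$$s^{t+1}=F(s^t):=s^t-Ag(s^t),\qquad L(s)=\sum_i\pi_i\phi(s_i).\tag{2.1}$$
The global minimizers of $L$ are the points of $\{\pm1\}^n$. Section 3 shows that (2.1) is gradient descent for phase retrieval, with $\lambda$ proportional to the step-size and $\mu$ independent of it. Orthogonal data correspond to $\mu=0$.

**Theorem 2.1.** *Suppose $\mu\le1/8$ and $(1+\mu)\bar a\le9/8$; the second condition follows from the first if $\lambda\le1$. Then every orbit starting in $(-5/3,5/3)^n$ converges to a fixed point or a 2-cycle. For almost every initial point in this cube:*

- *(i) if $\lambda\le1$, the orbit converges to a global minimizer;*
- *(ii) if $\lambda>1$, the orbit converges to a 2-cycle.*

*On the other hand, there is an admissible matrix with $\mu\le1/4$ and $\lambda<1$ for which all orbits from a nonempty open subset of $(-1,1)^n$ tend to infinity.*

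To cover the remaining step-sizes, define
$$a_*=\inf\{a>0:\ T_a\text{ has a 3-cycle in }(0,\infty)\}.$$
By Lemma 3 below, this is the onset of Li–Yorke chaos for $f_a$. Numerically $a_*\approx1.4504$; we do not use this value. For $\epsilon>0$, let
$$I_a=\{x:\ |x|\le1/\epsilon,\ z_a(x)\le2-\epsilon\},\qquad \Omega=\prod_iI_{a_i}.$$
As $\epsilon\to0$, these intervals exhaust the domain $z<2$ of Chen et al.

**Theorem 2.2.** *For every $\epsilon\in(0,1/10]$ there is $\mu_0>0$, depending only on $\epsilon$, with the following property. Let $A$ be an admissible matrix of any size with $\mu\le\mu_0$ and $\lambda\le1/\epsilon$, and let $s^0$ be uniform on $\Omega$. Then $F(\Omega)\subseteq\Omega$ whenever $\lambda\le2-\epsilon$, and the phases are as follows.*

- **Monotonic.** *If $\lambda\le2\sqrt2-2-\epsilon$, then $L(s^t)$ is nonincreasing, and almost surely $s^t$ converges to a global minimizer.*
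- **Catapult.** *If $2\sqrt2-2+\epsilon\le\lambda\le1$, then almost surely $s^t$ converges to a global minimizer, but $L(s^1)>L(s^0)$ with positive probability.*
- **Periodic.** *If $1<\lambda\le a_*-\epsilon$, then $\Omega$ contains a 2-cycle and no 3-cycle. Almost surely $s^t$ has no limit and $L(s^t)\not\to0$. If also $\lambda\le\sqrt5-1-\epsilon$, then almost surely $s^t$ converges to a 2-cycle.*
- **Chaotic.** *If $a_*+\epsilon\le\lambda\le2-\epsilon$, then $F$ is Li–Yorke chaotic on $\Omega$, with topological entropy at least $\log\frac{1+\sqrt5}2$.*
- **Divergent.** *If $\lambda\ge2+\epsilon$, then $L(s^t)\to\infty$ with probability at least $1-\epsilon$. The probability is $1$ if $|a_i-2|\ge\epsilon$ for all $i$.*

The boundary $\lambda=1$ has no $\epsilon$-margin. It is set by the spectrum of $A$, so correlations can destroy convergence even when every $a_i<1$. Convergence to a 2-cycle does not assume that a stable cycle exists. The constant $\sqrt5-1$ is optimal, because the scalar 2-cycle is repelling beyond it.

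Our catapults are transient. Chen et al. ask for increases at arbitrarily late times, but a scalar orbit converging to $0$ has none when $a<1$, since $|f_a'(0)|<1$.

The proofs rest on three lemmas. The first locates the birth of 2-cycles.

**Lemma 1.** *Let $A$ be admissible.*

- *(i) The fixed points of $F$ form the set $\{0,\pm1\}^n$. Only a null set of initial points converges to a fixed point with a zero coordinate. If $\lambda>1$, only a null set converges to any fixed point or has $L(s^t)\to0$.*
- *(ii) If $\lambda\le1$, there is no 2-cycle in $(-\sqrt3,\sqrt3)^n$.*
- *(iii) If $\lambda>1$ and $\mu<1$, there is a 2-cycle in $[-2/\sqrt3,2/\sqrt3]^n$.*

The second reduces convergence in $n$ dimensions to an inequality for each coordinate.

**Definition 3.** For a real sequence $(x_t)$, put
$$h_t=x_t^2+x_tx_{t+2}+x_{t+2}^2-1,\qquad \tilde h_t=\tfrac12(3x_t^2+2x_tx_{t+2}+x_{t+2}^2)-1.$$
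Given $\sigma,\nu>0$, the sequence is *$(\sigma,\nu)$-dissipative for $a$* if there is a bounded real sequence $(\kappa_t)$ such that, for all large $t$ and all $u,v\in\mathbb R$,
$$Q_t(u,v):=uv-a\tilde h_tv^2+\kappa_{t+1}(u-ah_tv)^2-\kappa_tu^2\le-\sigma v^2+\nu(u-v)^2.\tag{2.2}$$

**Lemma 2.** *Let $\mu<1$ and $\sigma>\nu\mu^2/(1-\mu)^2$. Suppose each coordinate $(s_i^t)_t$ of a bounded orbit is $(\sigma,\nu)$-dissipative for $a_i$. Then the orbit converges to a fixed point or a 2-cycle.*

The third shows that a single parameter value separates the absence of period 3 from its robust presence.

**Lemma 3.** *We have $\sqrt5-1\le a_*\le\frac{3\sqrt3}2-1$. For every $a\in(a_*,2]$ there are $0<x_0<x_1<x_2$ with*
$$T_a(x_0)<x_1,\qquad T_a(x_1)>x_2,\qquad T_a(x_2)<x_0.\tag{2.3}$$
*The map $f_a$ has a 3-cycle in $[-a,2]$ for $a_*<a\le2$, and none for $a<a_*$. Moreover, $(1-2a_*)/3$ does not have period 3 under $f_{a_*}$.*

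Chen et al. conjectured that $a_*$ is the least $a\in(1,2)$ for which $(1-2a)/3$ has period 3. The last assertion refutes this.

## 3 Applications to quadratic regression

### 3.1 Example 1: Generalized phase retrieval with correlated data

For $\gamma\ne0$ and $X_1,\dots,X_n\in\mathbb R^d$, consider the loss of Chen et al.,
$$\ell(w)=\frac1{2n}\sum_{i=1}^n\Big(\frac\gamma2(X_i^\top w)^2+cX_i^\top w-y_i\Big)^2.$$
Assume $2\gamma y_i+c^2>0$, which is their condition $a_i>0$, and put $b_i=\sqrt{2\gamma y_i+c^2}$.

**Theorem 3.1.** *Suppose the $X_i$ are linearly independent. Under gradient descent with step-size $\eta$, the variables $s_i=(c+\gamma X_i^\top w)/b_i$ follow (2.1), with $L(s)=\ell(w)$ and*
$$A_{ij}=\frac{\eta b_j^3}{2nb_i}X_i^\top X_j,\qquad \pi_i=\frac{b_i^4}{2n\gamma^2},\qquad \mu=\max_i\sum_{j\ne i}\frac{b_j^3|X_i^\top X_j|}{b_i^3\|X_i\|^2}.$$
*All global minimizers have the same sharpness $S=\lambda_{\max}\big(\frac1n\sum_ib_i^2X_iX_i^\top\big)$, and $\lambda=\eta S/2$. Every admissible matrix arises in this way.*

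**Corollary 1.** *Suppose $\mu\le1/8$ and fix $\eta>0$. For almost every $w^0$ satisfying $|c+\gamma X_i^\top w^0|<\frac53b_i$ for all $i$, gradient descent converges to a global minimizer if and only if $\eta\le2/S$. It converges to a 2-cycle if*
$$\frac2S<\eta\le\frac9{8(1+\mu)}\cdot\frac2S.$$

In classical phase retrieval ($\gamma=2$, $c=0$), the initial condition says that each prediction is less than $25/9$ times its label.

### 3.2 Example 2: Random high-dimensional data

Let the $X_i$ be independent and uniform on the unit sphere, and suppose $\max_ib_i\le K\min_ib_i$. Such data are almost surely not orthogonal. The standard estimate $\Pr(|X_i^\top X_j|>t)\le2e^{-dt^2/2}$ and a union bound give
$$\mu\le K^3n\sqrt{2\log(n^2/p)/d}$$
with probability at least $1-p$. On this event, Corollary 1 applies when $d\ge128K^6n^2\log(n^2/p)$. Theorem 2.2 applies if $128$ is replaced by $2/\mu_0^2$.

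## 4 Conclusion

The five phases of large-step gradient descent do not depend on exact orthogonality. For coherence up to $1/8$, the linear stability threshold is also the exact threshold for global convergence.

We do not treat arbitrary data. The samples must be linearly independent with bounded coherence, and the constant $\mu_0$ in Theorem 2.2 comes from compactness and is not explicit. Open questions include (i) the best coherence constant in Theorem 2.1, (ii) almost sure divergence when some $a_i$ is close to $2$, and (iii) the cases of $n>d$ and of quadratic networks with several hidden units.

## A Proofs of main results

Write $A=\operatorname{diag}(a_i)(I+B)$ and $\omega_i=\pi_ia_i$. Let $\langle\cdot,\cdot\rangle_\pi$ and $\langle\cdot,\cdot\rangle_\omega$ be the corresponding weighted inner products. The matrix $A$ is self-adjoint for the first, and $B$ for the second. The absolute row sums of $B$ are at most $\mu$, so its spectral radius is too. Hence
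$$\|Bx\|_\infty\le\mu\|x\|_\infty,\qquad \|Bx\|_\omega\le\mu\|x\|_\omega.\tag{A.1}$$
Each coordinate follows a forced scalar map:
$$F(s)_i=T_{a_i}(s_i)-a_i\xi_i,\qquad \xi=Bg(s).\tag{A.2}$$

### A.1 Proofs of the lemmas

**Proof of Lemma 1.** (i) Since $A$ is invertible, the fixed points are the zeros of $g$. At such a point $p$ we have $DF=I-AH$, where $H=\operatorname{diag}(g'(p_i))$. Let $\Pi=\operatorname{diag}(\pi_i)$. The matrix $M=A\Pi^{-1}$ is symmetric positive definite, and $AH$ is similar to $M^{1/2}\Pi HM^{1/2}$.

If some $p_i=0$, this matrix has a negative eigenvalue by Sylvester's law of inertia, so $DF$ has an eigenvalue above $1$. Otherwise $H=2I$, and $DF$ has the eigenvalue $1-2\lambda$, which is below $-1$ when $\lambda>1$.

In either case, the points whose orbits stay near $p$ form a null set by Theorem B.1. The polynomial $\det DF$ is nonzero at the origin, so preimages of null sets are null. Thus the points converging to $p$ form a null set. Finally, $L(s^t)\to0$ forces $s^t$ to approach $\{\pm1\}^n$ with steps tending to zero, and hence to converge.

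(ii) Let $\{p,q\}$ be a 2-cycle in the cube, and put $d=q-p\ne0$. Then $g(q)=-g(p)=A^{-1}d$, so
$$(A^{-1}d)_i=k_id_i,\qquad k_i=\tfrac12(p_i^2+p_iq_i+q_i^2-1).$$
Also $0=g(p_i)+g(q_i)=(p_i+q_i)(p_i^2-p_iq_i+q_i^2-1)$. If the first factor vanishes, then $k_i=(p_i^2-1)/2<1$. If the second vanishes, then $k_i=p_iq_i=1-d_i^2$. Therefore $\langle d,A^{-1}d\rangle_\pi<\|d\|_\pi^2$, which gives $\lambda>1$.

(iii) The function $\frac12\langle d,(A^{-1}-I)d\rangle_\pi+\frac14\sum_i\pi_id_i^4$ is coercive and takes negative values. It therefore has a minimizer $d\ne0$, which satisfies $d=-Ag(d)$.

Suppose $|d_i|=\|d\|_\infty>2/\sqrt3$. Then $|g(d_i)|=\|g(d)\|_\infty$. Since $\mu<1$, the entry $(Ag(d))_i$ has the sign of $d_i$, a contradiction. We may thus define
$$p_i=\tfrac12\Big(\sqrt{4-3d_i^2}-d_i\Big),\qquad q_i=p_i+d_i.$$
These satisfy $p_i^2-p_iq_i+q_i^2=1$, so $|p_i|,|q_i|\le2/\sqrt3$. As in (ii), $g(q)=-g(p)=d-d^3$. Hence $F(p)=q$ and $F(q)=p$. ∎

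**Proof of Lemma 2.** Up to a constant factor, the edge coupling of Litman (2026) is
$$E(x,y)=\langle x-y,A^{-1}(x-y)\rangle_\pi-2L(x)-2L(y).$$
Put $E_t=E(s^t,s^{t+1})$, $u^t=g(s^t)+g(s^{t+1})$ and $v^t=(I+B)u^t$. Then
$$s_i^{t+2}-s_i^t=-(Au^t)_i=-a_iv_i^t.$$
At $(s^t,s^{t+1})$, the $\pi$-gradients of $E$ are $\nabla_xE=0$ and $\nabla_yE=-2u^t$.

For $x=x_t$ and $y=x_{t+2}$, the quantities of Definition 3 satisfy
$$g(y)-g(x)=h_t(y-x),\qquad \phi(y)-\phi(x)-g(x)(y-x)=\tfrac12\tilde h_t(y-x)^2.$$
By symmetry, $E_{t+1}=E(s^{t+2},s^{t+1})$. Expanding in the first argument gives the exact identities
$$E_{t+1}-E_t=\sum_i\omega_i\big(u_i^tv_i^t-a_i\tilde h_{t,i}(v_i^t)^2\big),\qquad u_i^{t+1}=u_i^t-a_ih_{t,i}v_i^t.$$

Define $V_t=E_t+\sum_i\omega_i\kappa_{t,i}(u_i^t)^2$. By (2.2) and (A.1), for large $t$,
$$V_{t+1}-V_t=\sum_i\omega_iQ_{t,i}(u_i^t,v_i^t)\le-\sigma\|v^t\|_\omega^2+\nu\|Bu^t\|_\omega^2\le-c\|u^t\|_\omega^2,$$
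where $c=\sigma(1-\mu)^2-\nu\mu^2>0$. Since $V_t$ is bounded, it has a limit $V_\infty$. It follows that $u^t\to0$ and $E_t\to V_\infty$.

If some $u^t=0$, the orbit has period at most two from then on. Otherwise $W_t=V_t-V_\infty>0$ for large $t$. Apply Theorem B.2 on the limit set of $(s^t,s^{t+1})$. For some $\beta\in[1/2,1)$ and all large $t$,
$$W_t\le|E_t-V_\infty|+C\|u^t\|_\omega^2\le C'\|u^t\|_\omega^{1/\beta}.$$
By concavity,
$$W_t^{1-\beta}-W_{t+1}^{1-\beta}\ge(1-\beta)W_t^{-\beta}(W_t-W_{t+1})\ge c'\|u^t\|_\omega.$$
Hence $\sum_t\|s^{t+2}-s^t\|<\infty$, and the even and odd subsequences converge. ∎

We will often take $\kappa_t=k/a$ constant. Then $Q_t=(1-2kh_t)uv+a(kh_t^2-\tilde h_t)v^2$. Writing $u=v+(u-v)$ and applying Young's inequality shows that (2.2) holds with $\nu=3$ whenever
$$\Sigma_k:=2kh_t-1+a(\tilde h_t-kh_t^2)-\tfrac1{12}(2kh_t-1)^2\ge\sigma.\tag{A.3}$$

The next lemma collects standard facts about the scalar map.

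**Lemma 4.** *Consider the cycles of $T_a$ in $\{z_a<2\}$.*

- *(i) If $a<\frac{3\sqrt3}2-1$, every cycle other than $\{0\}$ has constant sign.*
- *(ii) If $a<\sqrt5-1$, the cycles are the fixed points $0,\pm1$ and, when $a>1$, two 2-cycles $\pm\{p,q\}$. The latter satisfy $0<p<q\le2/\sqrt3$ and $|T_a'(p)T_a'(q)|<1$.*

*Proof.* Put $r=1+a$. The substitution $x=\sqrt{r/a}\,y$ turns $T_a$ into $P_r(y)=ry(1-y^2)$, and $\{z_a\le1\}$ into $[-1,1]$. If $r<3\sqrt3/2$, both halves of this interval are invariant. Also $|T_a(x)|<|x|$ when $1\le z_a(x)<2$. This proves (i).

By the computation in Lemma 1(ii), a positive 2-cycle $p<q$ satisfies $p^2-pq+q^2=1$ and $pq=1-(q-p)^2=1/a$. For $a\le1$ there is none, and Sharkovskii's theorem gives (ii). For $a>1$ there is exactly one. Its multiplier is $(r-3ap^2)(r-3aq^2)=9-2r^2$, which lies in $(-1,1)$ for $2<r<\sqrt5$.

For such $r$, every positive cycle other than $\{1\}$ meets $J=\{x>0:T_a(x)>1\}=(\hat x,1)$. On $J$, the map $T_a^2$ has negative Schwarzian derivative, since $T_a'$ has two distinct real roots. It has a single fixed point $p$ there and a single critical point, the minimum $c=\sqrt{r/(3a)}$.

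We check that $T_a^2(c)>\hat x$. In the variable $\zeta=ax^2$, the map is $\zeta\mapsto\zeta(r-\zeta)^2$. Its critical value $\zeta_1=4r^3/27$ satisfies $\zeta_1\ge32/27$ and $r-\zeta_1\ge7\sqrt5/27$. So the next iterate exceeds $0.39$. The point $\zeta=0.39$ lies in $J$, because $0.39(r-0.39)^2>r-1$ for $r\ge2$. This proves the claim.

For $x<1$ near $1$, choose $x'$ near $\hat x$ with $T_a(x')=T_a(x)$. Since $1$ is repelling, $T_a^2$ maps $[x',x]$ into itself. These intervals exhaust $J$. By Theorem B.3, every orbit of $T_a^2$ in $J$ tends to $p$, so there are no further cycles. ∎

**Proof of Lemma 3.** For (2.3), it suffices to find $y$ whose iterates $y_k=P_r^k(y)$ satisfy
$$0<y_2<y<y_1,\qquad y_3<y.\tag{A.4}$$
Indeed, in the rescaled variable we may take $x_1=y$, then $x_0$ slightly above $y_2$, and then $x_2$ slightly below $y_1$.

If $r\ge3\sqrt3/2$, choose $y\in(0,1/\sqrt3]$ with $y_1$ slightly below $1$. Then $y_2$ and $y_3$ are positive and close to zero, while $y\ge y_1/r$. So (A.4) holds.

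Under (2.3), let $J_0=[x_0,x_1-\tau]$ and $J_1=[x_1,x_2]$ for small $\tau>0$. The image of $J_0$ covers $J_1$, and the image of $J_1$ covers both intervals. The loop $J_0\to J_1\to J_1\to J_0$ gives a positive 3-cycle. Together with Lemma 4, this proves the bounds on $a_*$.

Now let $1+a_*<r<3\sqrt3/2$. Choose $r'\in(2,r)$ for which $P_{r'}$ has a positive 3-cycle. By concavity, its middle point $y$ satisfies $y_2<y<y_1$. Keep $y$ fixed, and consider $y_k=P_\rho^k(y)\in(0,1)$ for $\rho\in[r',r]$. Put
$$D_k=\rho\,\partial_\rho\log y_k,\qquad e(x)=\frac{1-3x^2}{1-x^2}=3-\frac{2\rho x}{P_\rho(x)}.$$
Then $D_1=1$, $D_2=4-2\rho y_1/y_2$ and $D_3=1+e(y_2)D_2$. While $y_2<y<y_1$, the point $y_1$ increases with $\rho$ and $y_2$ decreases. So this order persists.

Suppose $y_3=y$ at some $\rho$, and put $k=y/y_2=\rho(1-y_2^2)>1$. The inequality $P_\rho(y_2)<P_\rho(y)$ gives $y_2^2<1/(1+k+k^2)$. Combining this repeatedly with $k>2(1-y_2^2)$ yields
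$$k>\tfrac43,\qquad k>\tfrac32,\qquad y_2^2<\tfrac4{19},\qquad k>\tfrac{30}{19}.$$
Hence $e(y_2)>7/15$ and $D_2<4-4k<-44/19$, so $D_3<1-308/285<0$. The function $y_3-y$ vanishes at $r'$ and has negative derivative at each of its zeros. It is therefore negative at $r$, which proves (A.4).

Positive 3-cycles of $T_a$ project to 3-cycles of $f_a$. Conversely, a 3-cycle of $f_a$ in $[-a,2]$ lifts to a point with $T_a^3(x)=\pm x$. For $a<a_*$, Lemma 4(i) would then give a positive 3-cycle, which is impossible.

Finally, a 3-cycle through the critical point $(1-2a)/3$ has multiplier zero. By the implicit function theorem it persists for slightly smaller $a$, so it cannot occur at $a_*$. ∎

A *$\delta$-orbit* of $T_a$ is a sequence with $|x_{t+1}-T_a(x_t)|\le a\delta$. The factor $a$ makes the next lemma uniform as $a\to0$.

**Lemma 5.** *For each $\epsilon\in(0,1/10]$ there are $\delta,\nu>0$ such that every $\delta$-orbit of $T_a$ starting in $I_a$ has the following properties.*

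- *(i) If $a\le2-\epsilon$, it stays in $I_a$.*
- *(ii) If $a\le\sqrt5-1-\epsilon$, it is $(1/2,\nu)$-dissipative, and $\limsup_t|x_t|<\sqrt3$.*
- *(iii) If $a\le a_*-\epsilon$ and $x_{t+3}=x_t$ for all $t$, it is $(1/2,\nu)$-dissipative.*

*Proof.* Let $p$ be a zero of $g$ and $k=1/g'(p)$. Then $\Sigma_k=11/12$ when $h_t=\tilde h_t=g'(p)$. By (A.3), there is an absolute constant $\theta_0\in(0,1/2)$ such that:

$(*)$ For $a\le2$, a sequence that eventually stays within $\theta_0$ of one zero of $g$ is $(1/2,3)$-dissipative.

**Case 1: $a\le a_0:=\epsilon^2/3$.** Here $T_a$ is increasing on $I_a=[-1/\epsilon,1/\epsilon]$, so (i) holds when $\delta\le g(1/\epsilon)$.

Let $l$ and $l'$ be the lower and upper limits of $x_t$. If $l=l'$, then $|g(l)|\le\delta$. If $l<p<l'$, the sequence crosses $p$ in both directions. Monotonicity then gives $p\le T_a(p)+a\delta$ and $p\ge T_a(p)-a\delta$, so $|g(p)|\le\delta$. Thus $[l,l']$ lies in one component of $\{|g|\le\delta\}$. For small $\delta$, $(*)$ proves (ii) and (iii).

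**Case 2: $a\ge a_0$.** For (i), note that $I_a\supseteq[-\sqrt2,\sqrt2]$. If $0<|x|<1$, then $|T_a(x)|<|T_2(x)|\le\sqrt2$. If $x\in I_a$ and $|x|>1$, then $|T_a(x)|<|x|$. So $T_a$ maps $I_a$ into its interior, with a uniform margin by compactness in $a$.

For (iii), Lemma 4(i) and the definition of $a_*$ show that the only solutions of $T_a^3(x)=x$ in $I_a$ are the zeros of $g$. By compactness, $(*)$ applies for small $\delta$.

For (ii), fix $a^\circ\in[a_0,\sqrt5-1-\epsilon]$. Write $T=T_{a^\circ}$, and let $\mathcal P$ be its finite set of periodic points in $I_{a^\circ}$, given by Lemma 4(ii). Suppose $|a-a^\circ|<\delta$.

The nearest-point projection of $(x_t)$ to $I_{a^\circ}$ follows $T$ with error $O(\delta)$. So each of its limit points lies on a closed $O(\delta)$-chain. Any limit of such points as $\delta\to0$ is chain recurrent, and thus belongs to $\mathcal P$ by Theorem B.4. Consequently, given $\theta>0$, a sufficiently small $\delta$ ensures that eventually $|x_t-p_t|<\theta$ with $p_t\in\mathcal P$. For small $\theta$ and $\delta$, this forces $p_{t+1}=T(p_t)$, and hence $p_{t+2}=p_t$.

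Put $m=T'$, and choose $\kappa:\mathcal P\to\mathbb R$ with
$$\kappa(p)-m(p)^2\kappa(T(p))=1+m(p).$$
At a fixed point, $m(p)\ne1$ and $\kappa(p)=1/(1-m(p))$ works, even when $m(p)=-1$. On a 2-cycle, the linear system has determinant $1-m(p)^2m(q)^2\ne0$.

Take $\kappa_t=\kappa(p_t)$. If $a=a^\circ$ and $h_t=\tilde h_t=g'(p_t)$, then $Q_t(v,v)=-v^2$. For small $\theta$ and $\delta$, the actual forms therefore have uniformly bounded coefficients and eventually satisfy $Q_t(v,v)\le-\frac34v^2$. Young's inequality gives (2.2) with $\sigma=1/2$ and some $\nu\ge3$ depending only on $a^\circ$. Also $\limsup_t|x_t|\le2/\sqrt3+\theta<\sqrt3$. A finite cover of the parameter interval makes $\delta$ and $\nu$ uniform. ∎

**Lemma 6.** *Let $\mu\le1/3$. If $N=\|s\|_\infty=|s_i|\ge2$ and $a_iN^2\ge10$, then the orbit of $s$ tends to infinity.*

*Proof.* We have $\|g(s)\|_\infty=g(N)\in[\frac34N^3,N^3]$. Thus $N'=\|F(s)\|_\infty\ge\frac12a_iN^3-N\ge4N$. If $N'$ is attained at $j$, then $N'\le N+\frac43a_jN^3$. This gives $a_jN^2\ge9/4$ and $a_jN'^2\ge36$. So $F(s)$ satisfies the hypothesis again. ∎

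### A.2 Proof of Theorem 2.1

For a coordinate with $a=a_i$, put $b=\min(a,1)$. The hypotheses give
$$a\mu\le b/8,\qquad a(1+\mu)\le9b/8.\tag{A.5}$$
Let $R=1.137$. We use the bounds $|g|<0.385$ on $[-R,R]$, $g(R)<0.333$, and $T_1\le\frac43\sqrt{2/3}<1.0887$ on $[0,1]$.

**Step 1: an absorbing cube.** Let $\|s\|_\infty\le N$ with $R\le N<5/3$. Put $G=\max(0.385,g(N))$, so that $\|g(s)\|_\infty\le G$. By symmetry, assume $x=s_i\ge0$, and write $x'=F(s)_i$.

- If $x\le1$, then $x'\le T_1(x)+(a-b+a\mu)G\le1.0887+G/8$.
- If $x>1$ and $g(x)\le\mu G$, then $x'\le1+g(x)/2+a(\mu G-g(x))\le1+G/8$.
- If $x>1$ and $g(x)>\mu G$, then $x'<x$.

The function $1.0887+G/8-N$ is convex in $N$ and negative at $R$ and at $5/3$. So $x'<N$ in all cases. By concavity of $T_a$ on $[0,\infty)$,
$$x'\ge\min(0,T_a(N))-a\mu G\ge\min(-G/8,\,N-9G/8)>-N,$$
because $G<16N/9$.

Thus $F$ maps each of these cubes into its interior. By compactness, every orbit from $(-5/3,5/3)^n$ enters $[-R,R]^n$ and stays there. From then on, $|\xi_i|\le0.385\mu<0.049$.

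**Step 2: the signs settle.** Put $l=\sqrt{(2.7-b)/3}<0.95$. On $[0.05,l]$ we have $-g\ge0.0498$. A coordinate in this interval therefore increases by at least $0.0008a$ in one step. By (A.5),
$$T_a(R)-0.385a\mu\ge R-0.333a(1+\mu)-0.052a\mu\ge1.137-0.382b\ge l.$$
The last inequality follows from the tangent-line bound $l\le0.753+0.23(1-b)$. By concavity of $T_a$, a coordinate in $[l,R]$ stays there. Hence each coordinate eventually remains in one of $[l,R]$, $[-R,-l]$ and $(-0.05,0.05)$.

**Step 3: dissipativity.** In the third case, $h_t,\tilde h_t\in[-1,-0.9925]$, and (A.3) gives $\Sigma_{-1}>0.8$.

In the first two cases, take $k=1/2$. With $x=x_t$ and $y=x_{t+2}$, put $P=2x^2+xy-1$ and $P'=xy+2y^2-1$. Then
$$P,P'\in[1.7-b,\,2.88],\qquad h_t=\frac{P+P'}2,\qquad \tilde h_t=\frac{3P+P'}4.$$
The function
$$\Sigma_{1/2}=h_t-1+a\big(\tilde h_t-\tfrac12h_t^2\big)-\tfrac1{12}(h_t-1)^2$$
is concave in $(P,P')$. It suffices to check the corners of the square, using $b\le a\le9/8$.

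- If $P=P'=2.88$, then $\Sigma_{1/2}\ge1.88-\frac98(1.2672)-\frac1{12}(1.88)^2>0.15$.
- If $P=P'=1.7-b$, then $\Sigma_{1/2}\ge0.7-\frac b2-\frac7{12}(0.7-b)^2$. This is concave in $b$ and exceeds $0.14$ at $b=0$ and $b=1$.
- At the other two corners, $\zeta=h_t-1\in[0.79,1.29]$ and $\tilde h_t\ge h_t-0.545$. Hence $\Sigma_{1/2}\ge\zeta-\frac{31}{48}\zeta^2-0.051>0.16$.

Every coordinate is thus $(0.14,3)$-dissipative. Since $3\mu^2/(1-\mu)^2\le3/49<0.14$, Lemma 2 gives convergence to a fixed point or a 2-cycle in $[-R,R]^n$. Lemma 1 now gives (i) and (ii).

**Step 4: failure at coherence $1/4$.** First consider the triangular system
$$s_1^{t+1}=T_1(s_1^t),\qquad s_k^{t+1}=T_1(s_k^t)+\tfrac14g(s_{k-1}^t)\quad(2\le k\le n).$$
Let $c=\sqrt{2/3}$, $N_1=T_1(c)>1.088$, and $N_k=N_1+g(N_{k-1})/4$. For $N\ge0$ we have $N-g(N)/4\le\frac56\sqrt{5/3}<1.076$. So $N_k>N_{k-1}+0.012$, and we may fix $n$ with $N_n>4$.

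We choose $s_1^0,s_2^0,\dots$ successively so that $s_k^t\in[-c,c]$ for $t\le k-1$ and $s_k^{k-1}=c$. At times $t\le k-2$, the forcing on coordinate $k$ has modulus below $0.1$. Since $T_1([-c,c])\supseteq[-c-0.1,c+0.1]$, we can solve backwards from $s_k^{k-1}=c$ within $[-c,c]$. Induction then gives $s_k^k=N_k$, so $\|s^n\|_\infty>4$.

Now take $A=(1-\theta)(I+B)$, where the only nonzero entries of $B$ are
$$B_{k,k-1}=-(\tfrac14-\theta^2),\qquad B_{k-1,k}=-\theta^2.$$
A positive diagonal similarity makes $B$ symmetric and tridiagonal, with entries of modulus at most $\theta/2$. For small $\theta>0$, the matrix $A$ is therefore admissible, with $\mu\le1/4$ and $\lambda\le1-\theta^2$.

As $\theta\to0$, its dynamics tends to the triangular system. So for small $\theta$ we have $\|F^n(s)\|_\infty>4$ on a neighborhood of $s^0\in(-1,1)^n$. These orbits tend to infinity by Lemma 6. ∎

### A.3 Proof of Theorem 2.2

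Constants $c,C>0$ depend only on $\epsilon$. We decrease $\mu_0$ finitely many times, in ways that depend only on $\epsilon$.

While $\|s\|_\infty\le1/\epsilon$, the forcing in (A.2) satisfies $|\xi_i|\le\mu\epsilon^{-3}$. With $\delta,\nu$ from Lemma 5, we require
$$\mu_0\le\tfrac13,\qquad \mu_0\le\delta\epsilon^3,\qquad \frac{\nu\mu_0^2}{(1-\mu_0)^2}<\tfrac12,\qquad \mu_0\le\tfrac12\epsilon^2.$$
The last condition gives $\lambda-\epsilon/2\le\bar a\le\lambda$.

**Invariance, convergence and the periodic phase.** Lemma 5(i) gives $F(\Omega)\subseteq\Omega$ for $\lambda\le2-\epsilon$. If $\lambda\le\sqrt5-1-\epsilon$, Lemmas 5(ii) and 2 show that every orbit in $\Omega$ converges to a fixed point or a 2-cycle in $(-\sqrt3,\sqrt3)^n$. Lemma 1 then gives all the almost sure assertions in the first three phases. It also gives a 2-cycle in $\Omega$ in the periodic phase.

If $\lambda\le a_*-\epsilon$, a 3-cycle in $\Omega$ would converge to a fixed point or a 2-cycle by Lemmas 5(iii) and 2. This is impossible.

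**Monotonic and catapult phases.** With $z=z_a(x)$, direct computation gives
$$\phi(T_a(x))-\phi(x)=-a\,\psi_a(z)g(x)^2,\qquad \psi_a(z)=\tfrac14(2-z)\big(2-(z+a)(2-z)\big).$$
On the segment from $T_{a_i}(s_i)$ to $F(s)_i$, we have $|g|\le C(|g(s_i)|+|\xi_i|)$. The forcing therefore changes $\phi$ by at most $Ca_i|\xi_i|(|g(s_i)|+|\xi_i|)$. Summing with weights $\pi_i$ and using (A.1),
$$\Big|L(F(s))-L(s)+\sum_i\omega_i\psi_{a_i}(z_{a_i}(s_i))g(s_i)^2\Big|\le C\mu\|g(s)\|_\omega^2.\tag{A.6}$$

Note that $(z+a)(2-z)\le(a+2)^2/4$, with equality at $z=1-a/2$. If $\lambda\le2\sqrt2-2-\epsilon$, then every $\psi_{a_i}\ge c$ on $\Omega$. By (A.6), the loss is nonincreasing for small $\mu_0$.

In the catapult range, choose $i$ with $a_i=\bar a$. Take $z_{a_i}(s_i)=1-a_i/2$ and $s_j=1$ for $j\ne i$. Only the $i$-th term of the sum remains, and it has $\psi_{a_i}\le-c$. So $L(F(s))>L(s)$ at this interior point of $\Omega$, and hence on a neighborhood of it.

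**Chaotic phase.** Choose $i$ with $a_i=\bar a\in[a_*+\epsilon/2,\,2-\epsilon]$. Take the disjoint intervals $J_0,J_1$ from the proof of Lemma 3. They lie in $(0,\sqrt2)\subset I_{a_i}$, since $x_1<1$ and $x_2<T_{a_i}(x_1)$.

For $(j,j')\ne(0,0)$, the endpoints of $J_j$ are mapped strictly to opposite sides of $J_{j'}$. This property survives small changes of the parameter and small forcing. By compactness of the parameter range, a single $\mu_0$ suffices. Put $\Omega_j=\{s\in\Omega:s_i\in J_j\}$.

Let $j_0\cdots j_{k-1}$ be a cyclic binary word with no two consecutive zeros. On the box $\prod_t\Omega_{j_t}$, consider the equations $F(s^t)-s^{t+1}=0$, with $t$ taken modulo $k$. The $i$-th component of equation $t$ has opposite signs on the two faces belonging to $s_i^t$. For $m\ne i$, the $m$-th component has weakly opposite signs on the two faces belonging to $s_m^{t+1}$, because $F(\Omega)\subseteq\Omega$.

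The Poincaré–Miranda theorem gives a periodic orbit with this itinerary. The words $1$ and $01^{k-1}$, for $k\ge2$, give every least period.

Let $\Lambda$ be the closure of the union of these orbits. Then $F(\Lambda)=\Lambda$, and the itinerary map sends $\Lambda$ continuously onto the shift of binary sequences without consecutive zeros. That shift has entropy $\log\frac{1+\sqrt5}2$, which proves the entropy bound. Theorem B.5 gives an uncountable scrambled set. Two asymptotically periodic points cannot form a scrambled pair, so at most one point has to be removed.

**Divergent phase.** While $\|s^t\|_\infty\le1/\epsilon$, each coordinate with $a_i\le2-\epsilon$ is mapped into $I_{a_i}$. If the norm ever exceeds $1/\epsilon$, then at the first such time it is attained at a coordinate with $a_i>1$, and Lemma 6 applies. So each orbit from $\Omega$ either tends to infinity or stays in $[-1/\epsilon,1/\epsilon]^n$. Let $Z$ be the closed set of initial points of the second kind.

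Assume first that $|a_i-2|\ge\epsilon$ for all $i$. The set $U=\{i:a_i>2\}$ is nonempty. We show that the coordinates in $U$ expand by more than $3$, while the others expand by at most $3$.

Give coordinate $i$ the length element $|dx|/\sqrt{2+\tau-z_{a_i}(x)}$, where $\tau=\epsilon/3$ for $i\in U$ and $\tau=0$ otherwise. From $T_a'=1-2a-3z$ and $2-f_a(z)=(2-z)(1+z(z+a))$, we obtain
$$(T_a')^2(2+\tau-z)-9\big(2+\tau-f_a(z)\big)=(a-2)(3ax^2+a+4)(2-z)+\tau\big((T_a')^2-9\big).\tag{A.7}$$
For $i\notin U$, the right side is nonpositive on $I_{a_i}$. So $T_{a_i}$ is 3-Lipschitz there in this metric.

Let $i\in U$ and $a=a_i$. Along an orbit from $Z$, the additive forcing is at most $\mu\epsilon^{-4}$. If ever $z_a(s_i^t)>2+2\mu\epsilon^{-4}$, the identity $|T_a(x)|=|x|(z-1)$ would force $|s_i^t|\to\infty$. The coordinate therefore stays in
$$K_i=\{x:\ z_a(x)\le2+C\mu,\ z_a(T_a(x))\le2+C\mu\}.$$
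This set meets each of the three monotonicity intervals of $T_a$ in an interval.

On $K_i$, the right side of (A.7) is at least $3\epsilon$. Indeed, for $z\le1$ it is at least $6\epsilon-9\tau$. For $z\ge1$ we have $|T_a'|\ge6$, so it is at least $27\tau-C\mu$. Thus $T_a$ expands distances within each of the three intervals by a factor $\rho>3$ depending only on $\epsilon$.

Take two points of $Z$ that agree outside $U$. Suppose that, at all times before $t$, their corresponding $U$-coordinates lie in the same monotonicity intervals. Let $\Delta_k$ and $\Delta'_k$ be the largest coordinate distances at time $k$, inside and outside $U$ respectively.

The length densities are bounded above and below, and are Lipschitz, on fixed neighborhoods of the relevant intervals. The forcing has size at most $C\mu$ and is $C\mu$-Lipschitz in the maximum norm. Hence, for $k<t$,
$$\Delta_{k+1}\ge\rho\Delta_k-C\mu\max(\Delta_k,\Delta_k'),\qquad \Delta'_{k+1}\le3\Delta'_k+C\mu\max(\Delta_k,\Delta'_k).$$
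Choose $\mu_0$ so that $\rho_1:=\rho-C\mu_0>3+C\mu_0$. Since $\Delta'_0=0$, induction gives $\Delta'_k\le\Delta_k$ and $\Delta_t\ge\rho_1^t\Delta_0$. Therefore $\Delta_0\le C\rho_1^{-t}$.

Fix the coordinates outside $U$. The corresponding slice of $Z$ is covered by $3^{t|U|}$ sets of diameter at most $C\rho_1^{-t}$. Its $|U|$-dimensional measure is at most $\big(C(3/\rho_1)^t\big)^{|U|}$, which tends to zero. By Fubini's theorem, $Z$ is null.

Now drop the assumption on the $a_i$. For each $a\in[2+\epsilon/2,\,1/\epsilon]$, the case just proved, with $n=1$ and $\epsilon/2$, shows that almost every point of $I_a$ escapes under $T_a$. So for some $t$ we have $|T_a^t|>2/\epsilon$ on a compact subset of the interior of $I_a$ of relative measure above $1-\epsilon/2$.

For nearby parameters and sufficiently small forcing, sequences starting in this subset still leave $[-1/\epsilon,1/\epsilon]$. Compactness of the parameter range makes the allowed forcing uniform. Applying this to a coordinate with $a_i=\bar a$ gives $\Pr(s^0\in Z)\le\epsilon$. ∎

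### A.4 Proofs of results in Section 3

**Proof of Theorem 3.1.** The $i$-th residual equals $b_i^2(s_i^2-1)/(2\gamma)$, and its gradient is $b_is_iX_i$. Hence $\ell(w)=L(s)$ and
$$\nabla\ell(w)=\frac1{2n\gamma}\sum_jb_j^3g(s_j)X_j.$$
Multiplying the update by $\gamma X_i^\top/b_i$ gives (2.1). The matrix $(\pi_iA_{ij})$ is a positive multiple of the Gram matrix of the vectors $b_i^3X_i$, so $A$ is admissible.

At a global minimizer all residuals vanish, and the Hessian is $\frac1n\sum_ib_i^2X_iX_i^\top$. Conjugating $A$ by $\operatorname{diag}(b_i^2)$ gives $\eta/(2n)$ times the Gram matrix of the vectors $b_iX_i$. Thus $\lambda=\eta S/2$.

Conversely, given an admissible $A$ with weights $\pi_i$, choose labels with $b_i^4=2n\gamma^2\pi_i$. The matrix with entries $2nA_{ij}b_i/(\eta b_j^3)$ is symmetric positive definite, so it is the Gram matrix of suitable data. ∎

**Proof of Corollary 1.** The affine map $w\mapsto s$ is onto, so preimages of null sets are null. The component of $w$ orthogonal to the data never changes, and the remaining component is determined by $s$. If $\eta\le2/S$, apply Theorem 2.1(i). If $\eta>2/S$, Lemma 1(i) excludes convergence almost everywhere. In the last stated range, $(1+\mu)\bar a\le(1+\mu)\lambda\le9/8$, so Theorem 2.1(ii) applies. ∎

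## B Auxiliary results

**Theorem B.1** (Center-stable manifold theorem). *Let $p$ be a fixed point of a smooth map $F:\mathbb R^n\to\mathbb R^n$, not necessarily invertible. Suppose $DF(p)$ has an eigenvalue of modulus greater than one. Then the points whose forward orbits stay in a sufficiently small neighborhood of $p$ lie in a Lipschitz graph of dimension less than $n$.*

**Theorem B.2** (Łojasiewicz inequality; see Absil et al., 2005). *Suppose a real polynomial $E$ equals $E_*$ on a compact set. Then $|E-E_*|^\beta\le C\|\nabla E\|$ near that set, for some $C>0$ and $\beta\in[1/2,1)$.* This follows from the pointwise inequality by a finite cover.

**Theorem B.3** (Singer, 1978; see Liz et al., 2003, for this form). *Let $f$ be a $C^3$ self-map of a compact interval with a single critical point, which is a local extremum. Suppose the Schwarzian derivative $f'''/f'-\frac32(f''/f')^2$ is negative elsewhere. If $f$ has a unique fixed point and that point is locally asymptotically stable, then it attracts every orbit.*

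**Theorem B.4** (Block and Franke, 1983). *If a continuous self-map $f$ of a compact interval has a closed set of periodic points, then every chain recurrent point is periodic.* Here $x$ is chain recurrent if, for every $\delta>0$, it lies on a closed $\delta$-chain: $x=x_0,\dots,x_k=x$ with $k\ge1$ and $|f(x_j)-x_{j+1}|<\delta$.

**Theorem B.5** (Blanchard et al., 2002). *A continuous surjection of a compact metric space with positive topological entropy has an uncountable scrambled set.*
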